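\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cT}{{\cal T}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cU}{{\cal U}}
\newcommand{\wht}{\widehat}
\newcommand{\var}{{\rm Var}}

\begin{document}

\title{The Cost of Thresholding in Locating a Sparse Change-Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a change-point shared by a small fraction of $N$ normal sequences of length $T$. The detection boundary can be reached by counting the p-values that fall below a threshold. We ask how much accuracy in the location is lost by thresholding, and we determine the loss up to factors $N^{o(1)}$. Let $TN^{-\kappa}$ be the optimal location error without thresholding. If the CUSUM p-values are only compared with $K$ thresholds, the optimal error over all estimators is $T\max\{N^{-\kappa},(KN^{\kappa})^{-2/3}\}$. One threshold thus keeps two thirds of the exponent, and $N^{\kappa/2}$ thresholds are needed to keep all of it. Hard-thresholded sums obey the same two-thirds limit. The Berk-Jones statistic has exponent exactly $2\kappa/3$, although it consults every threshold. The exponent of higher criticism is never larger, and can fall to zero as the signal grows stronger. The sparse likelihood score of Hu, Huang, Chen and Chan, suitably tuned, attains $\kappa$.
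\end{abstract}

\section{Introduction}

Consider $N$ sequences, a few of which change in mean at a common time. Suppose that a window containing the change has been found. The usual next step is to compute a p-value for each sequence at each split of the window, combine the p-values across sequences, and report the split with the largest combined score. Our interest is in how the accuracy of this estimate depends on the way the p-values are combined.

Many combination rules rely on thresholds. Cho and Fryzlewicz \cite{CF15} and Liu, Gao and Samworth \cite{LGS21} add up the local scores that exceed a threshold. The higher-criticism (HC) statistic and the statistic of Berk and Jones \cite{BJ79} (BJ) count the p-values below a threshold, standardize the count and maximize over thresholds. Both attain the detection boundary, as shown by Donoho and Jin \cite{DJ04} for sparse mixtures and by Chan and Walther \cite{CW15} for aligned signals. Chan and Chen \cite{CC17} applied them to segmentation.

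Hu, Huang, Chen and Chan \cite{HHCC} proposed a smooth alternative, the sparse likelihood (SL) score. They motivated it by asserting that HC and BJ locate a change suboptimally, because a count ignores how far below the threshold a p-value lies. Their theorems concern detection, and the assertion was neither proved nor quantified. It raises the question that we answer here: how much information about the location is destroyed when p-values are thresholded?

The answer is one third of the exponent of the location error. The lower bound covers every estimator that knows, for each sequence and each split, whether the p-value is below the threshold. We also find the exact trade-off between accuracy and the number of thresholds. We then show that maximizing over thresholds does not recover the loss, by computing the exponents of BJ and HC. These results prove the assertion in \cite{HHCC}. They also reveal a larger defect of HC. When at most $N^{1/4}$ sequences change, its exponent is zero at every signal strength we consider.

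Error bounds for sparse change-points were given by Wang and Samworth \cite{WS18}, Pilliat, Carpentier and Verzelen \cite{PCV20} and Moen, Glad and Tveten \cite{MGT23}. The closest work is that of Reale, Price and Robertson \cite{RPR}. They found the minimax error for unrestricted estimators and attained it adaptively by soft thresholding. Our benchmark $\kappa$ is their exponent in different notation, and we make no claim to it. What is new here, to our knowledge, is the information bound for thresholded p-values and the separation of the thresholding methods from this benchmark. No such separation appears in the phase diagram of sparse classification, which is the same for hard and soft thresholding, see Donoho and Jin \cite{DJ09}. In testing problems, the cost of quantizing p-values was studied by Dubey and Huo \cite{DH26}, and the sensitivity of HC to the smallest p-values by Li and Siegmund \cite{LS15}.

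The outline is as follows. Section 2 describes the model and the estimators. Section 3 gives the optimal error for thresholded p-values and compares it with that of the SL score. Section 4 treats hard-thresholded sums, BJ and HC. The proofs are in the appendices.

\subsection{Notations}

Limits are as $N\to\infty$, and $L=\log N$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We write $a\preceq b$ if, for each $\eta>0$, $a\le N^\eta b$ for all large $N$, and $a\approx b$ if $a\preceq b\preceq a$. These relations are uniform in all free variables, including the change-point. The abbreviation w.h.p.\ means with probability tending to 1, uniformly in the change-point. The letter $c$ denotes positive constants. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail probability, and let $p(u)=2\bar\Phi(u)$. Let $a\vee b=\max(a,b)$ and $a_+=a\vee0$.

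\section{Sparse change-point estimation}

Let $T=T_N\ge4$ be the window length and let $\cT$ be the set of integers in $[T/4,3T/4]$. For $1\le n\le N$ and $1\le t\le T$ we observe
$$X^n_t=m^n+\Delta Q^n{\bf 1}_{\{t>\tau\}}+\varepsilon^n_t,\qquad \tau\in\cT.$$
The baselines $m^n$ are unknown. The variables $\varepsilon^n_t\sim{\rm N}(0,1)$ and $Q^n\sim{\rm Bernoulli}(\epsilon)$ are independent. For fixed $0<\nu<\beta<1$ we take
$$\epsilon=N^{-\beta},\qquad \Delta\sqrt{\tfrac{\tau(T-\tau)}{T}}=\mu=\sqrt{2\nu L}.$$
Let $Z^n_t$ be the mean of the last $T-t$ observations of sequence $n$ minus the mean of the first $t$, multiplied by $\sqrt{t(T-t)/T}$. Its p-value is $p^n_t=p(|Z^n_t|)$. Allowing the sign of the change to vary with $n$ would not alter the law of the p-values.

\subsection{Estimators}

The estimator $\wht\tau$ associated with a criterion $H_t$ is the smallest maximizer of $H_t$ over $\cT$. The SL criterion of \cite{HHCC} is $H_t=\sum_n\ell_N(p^n_t)$, where
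$$\ell_N(p)=\log\Big(1+\tfrac{\lambda_1L}{N}\Big[\tfrac1{p(2-\log p)^2}-\tfrac12\Big]+\tfrac{\lambda_2}{\sqrt{NL}}\Big[\tfrac1{\sqrt p}-2\Big]\Big).$$
Let $p^{(1)}_t\le\cdots\le p^{(N)}_t$ be the sorted p-values at $t$. The HC and BJ criteria are the maxima, over $n$ with $Np^{(n)}_t\le n$, of
$$\frac{n-Np^{(n)}_t}{\sqrt{Np^{(n)}_t(1-p^{(n)}_t)}}\qquad\mbox{and}\qquad n\log\frac{n}{Np^{(n)}_t}+(N-n)\log\frac{N-n}{N(1-p^{(n)}_t)}$$
respectively. An empty maximum is 0.

\subsection{Error exponents}

We say that $\wht\tau$ \emph{attains} $\gamma$ if, for every $\eta>0$,
$$\max_{\tau\in\cT}P_\tau(|\wht\tau-\tau|>TN^{-\gamma+\eta})\to0.$$
We say that $\wht\tau$ is \emph{limited to} $\gamma$ if, for every $\eta>0$ such that $T\ge N^{\gamma+\eta}$ for large $N$,
\begin{equation}\label{lim}
\frac1{\#\cT}\sum_{\tau\in\cT}P_\tau(|\wht\tau-\tau|\le TN^{-\gamma-\eta})\to0.
\end{equation}
Thus the estimator fails at almost every location, and not only at the worst one. It suffices to check (\ref{lim}) for small $\eta$. An estimator \emph{has exponent} $\gamma$ if it attains $\gamma$ and is limited to $\gamma$.

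Define
$$\kappa=\left\{\begin{array}{ll}1-2\beta+2\nu&\mbox{ if }0<\nu\le\beta/3,\\[2pt]
1-\frac{(\beta+\nu)^2}{4\nu}&\mbox{ if }\beta/3<\nu<\beta.\end{array}\right.$$
We assume throughout that $\kappa>0$, which places the signal above the detection boundary of \cite{DJ04}. The constant $\rho_Z(\beta,\zeta)$ of \cite{CW15,HHCC} is the detection boundary for sequences of total length $\exp(N^\zeta)$. We have $\kappa=\zeta$ exactly when $\nu=\rho_Z(\beta,\zeta)$, and our parameter range corresponds to the range $\frac{1-\zeta}2<\beta<1-\zeta$ considered in \cite{HHCC}.

\section{Optimal estimation from thresholded p-values}

A \emph{$K$-threshold estimator} is any function of the array
$$\big({\bf 1}_{\{p^n_t\le\alpha_i\}}:\ 1\le n\le N,\ 1\le t<T,\ 1\le i\le K\big).$$
The levels $\alpha_i\in(0,1)$ are non-random, and may depend on $N$, $T$, $\beta$ and $\nu$. For $k\ge0$ let
$$\gamma_k=\min\{\kappa,\tfrac23(\kappa+k)\}.$$
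Theorem \ref{thm1} is the lower bound. Theorem \ref{thm2} shows that it is sharp, and that the SL score avoids the loss.

\begin{thm}\label{thm1}
If $K\preceq N^k$, then every $K$-threshold estimator is limited to $\gamma_k$. Every estimator that is a function of the p-values is limited to $\kappa$.
\end{thm}

\begin{thm}\label{thm2}
Let $b_*=\min(2,\frac{\beta+\nu}{2\nu})$ and $u_*=b_*\mu$.

\smallskip
{\rm (a)} Let $K\approx N^k$ and $\alpha_i=p(u_*+i/K)$. The estimator with criterion $H_t=\sum_{n=1}^N\sum_{i=1}^K{\bf 1}_{\{p^n_t\le\alpha_i\}}$ attains $\gamma_k$.

\smallskip
{\rm (b)} Let $\lambda_1\ge0$ be fixed and $\lambda_2^2\approx N^\zeta$ with $0<\zeta<1$. The SL estimator attains $\kappa-|\zeta-\kappa|$.
\end{thm}

Hence $2\kappa/3$ is the optimal exponent for one threshold, or for $N^{o(1)}$ of them. The full exponent is available if and only if $k\ge\kappa/2$. The SL estimator is optimal when $\zeta=\kappa$, and it beats every one-threshold estimator when $|\zeta-\kappa|<\kappa/3$. The tuning recommended in \cite{HHCC} for total length $\exp(N^\zeta)$ satisfies $\lambda_2^2\approx N^\zeta$. It is therefore well chosen for locating signals near the corresponding detection boundary.

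The factor $2/3$ has the following informal explanation. Moving the split by $dT$ lowers the mean criterion by a relative amount of order $d$, and moves each $Z^n_t$ by about $\sqrt d$. A smooth score then changes with variance of order $d$. An indicator changes with probability of order $\sqrt d$, so its variance is much larger. With effective sample size $N^\kappa$, drift and noise balance at $d=N^{-\kappa/2}d^{1/2}$ in the first case and at $d=N^{-\kappa/2}d^{1/4}$ in the second. Fluctuations of order $d^{1/4}$ in systems of diffusing particles go back to Harris \cite{Har65}. Balancing arguments for discontinuous criteria go back to Chernoff \cite{Che64} and Kim and Pollard \cite{KP90}.

This explanation concerns only the maximizer of a count. Theorem \ref{thm1} needs a different argument, since an estimator may exploit the entire pattern of threshold crossings in each sequence. We show that the squared Hellinger distance carried by this pattern scales as $d^{3/2}$, whereas for the p-values themselves it scales as $d$.

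\section{Estimators based on thresholding statistics}

The statistics in this section are not functions of a few fixed thresholds, so Theorem \ref{thm1} does not apply to them directly.

\subsection{Hard-thresholded sums}

Consider the criterion
\begin{equation}\label{hard}
H_t=\sum_{n=1}^Nq(|Z^n_t|){\bf 1}_{\{|Z^n_t|\ge u\}},
\end{equation}
where $u\in[1,L]$ and the continuously differentiable function $q$ are non-random and may depend on $N$.

\begin{thm}\label{thm3}
Assume that $|q(u)|\approx1$ and that $0\le q'\preceq1$ on $[u,L]$. The estimator with criterion {\rm(\ref{hard})} is limited to $2\kappa/3$.
\end{thm}

The theorem covers the score $q(z)=z$ of \cite{CF15}. It also covers the score $q(z)=z^2-E(\varepsilon^2\mid|\varepsilon|\ge u)$, $\varepsilon\sim{\rm N}(0,1)$, of \cite{LGS21}, for which $-2\le q(u)\le-1$. The bound is attained by $q=1$ and $u=u_*+1$, by Theorem \ref{thm2}(a). We make no claim about maxima of (\ref{hard}) over several thresholds, as in \cite{MGT23}, or about methods that threshold to choose a projection and then return to the data, as in \cite{WS18}.

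\subsection{Berk-Jones and higher criticism}

\begin{thm}\label{thm4}
{\rm (a)} The BJ estimator has exponent $2\kappa/3$.

\smallskip
{\rm (b)} The HC estimator has exponent $\frac23\min\{1-2\beta+2\nu,\ (1-\beta-\nu)_+\}$.
\end{thm}

Without knowing $\beta$ or $\nu$, BJ does as well as the best single threshold. It does no better, because its maximizing threshold lies in a band too narrow to carry more information.

For $\nu\le\beta/3$, HC matches BJ. For larger $\nu$ it selects a threshold that too few of the changed sequences reach, and its exponent decreases to zero at $\nu=1-\beta$, when that value is in range. If $\beta\ge3/4$, then $\kappa>0$ forces $\nu>1-\beta$, and the exponent is always zero. Table 1 evaluates the formulas in one case.

\begin{table}[h]
\centering
\caption{Exponents for $\beta=0.6$. The detection boundary is at $\nu=0.1$.}
\smallskip
\begin{tabular}{l|cccc}
$\nu$&0.15&0.20&0.30&0.40\\ \hline
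SL with $\zeta=\kappa$&0.100&0.200&0.325&0.375\\
BJ, best single threshold&0.067&0.133&0.217&0.250\\
HC&0.067&0.133&0.067&0
\end{tabular}
\end{table}

An error smaller than 1 is an exact recovery. Theorems \ref{thm1}--\ref{thm4} therefore give a precise form of the assertion in \cite{HHCC}.

\begin{cor}
Let $T\approx N^a$ with $2\kappa/3<a<\kappa$. The SL estimator with $\lambda_2^2\approx N^\kappa$ equals $\tau$ w.h.p. The average over $\tau\in\cT$ of $P_\tau(\wht\tau=\tau)$ tends to $0$ for HC, for BJ, for the estimators in Theorem {\rm\ref{thm3}}, and for every $K$-threshold estimator with $K\preceq1$.
\end{cor}

\appendix

\section{Proof of Theorem \ref{thm1}}

We begin with a representation used in all the appendices. It is the classical time change of the standardized Brownian bridge, see Anderson and Darling \cite{AD52}. Let $x_t=\frac12\log\frac t{T-t}$ and $\theta=x_\tau$. For $t,t'\in\cT$ we have $|x_t|<0.6$ and
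\begin{equation}\label{xt}
2|t-t'|/T\le|x_t-x_{t'}|\le3|t-t'|/T.
\end{equation}
Given $Q^n$, the variables $Z^n_t$ are jointly normal with means $Q^n\mu e^{-|x_t-\theta|}$ and covariances $e^{-|x_t-x_{t'}|}$. We may thus take $Z^n_t=Z^n(x_t)$, where $Z^1,\ldots,Z^N$ are independent copies of
$$Z(x)=U(x)+Q\mu e^{-|x-\theta|},\qquad x\in\mathbb R.$$
Here $U$ is the stationary Ornstein-Uhlenbeck process with covariance $e^{-|x-y|}$, and $Q\sim{\rm Bernoulli}(\epsilon)$ is independent of $U$. Let $\Pi$ and $\Pi_\theta$ be the laws of $U$ and $Z$. Since $e^{-|x-\theta|}={\rm Cov}(U(x),U(\theta))$, the Cameron-Martin formula gives
\begin{equation}\label{LR}
\frac{d\Pi_\theta}{d\Pi}=1-\epsilon+R(Z(\theta)),\qquad R(u)=\epsilon e^{\mu u-\mu^2/2}.
\end{equation}

Define functions on $[0,\infty)$ by
$$\psi=N\phi(1+R),\qquad V=N\phi R^2,\qquad w=N\phi\min(R,R^2).$$
The density of $|Z(\theta)|$ under $\Pi_\theta$ lies between $\psi/N$ and $2\psi/N$. Direct calculation gives
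\begin{equation}\label{pow}
(N\phi R)(b\mu)\asymp N^{1-\beta-(b-1)^2\nu},\qquad V(b\mu)\asymp N^{1-2\beta+2\nu-(b-2)^2\nu}.
\end{equation}
The two exponents cross at $b=\frac{\beta+\nu}{2\nu}>1$, where $R(b\mu)=1$. Their minimum is strictly concave in $b$ and is largest at $b_*$. Hence
\begin{equation}\label{wmax}
\max w=w(u_*)\asymp N^\kappa,\qquad R(u_*)\le1,\qquad b_*>1.
\end{equation}
The functions $\phi$, $R$, $\psi$, $V$ and $w$ change by a factor $\approx1$ when an argument of size $O(\sqrt L)$ is moved by $o(\sqrt L)$.

Let $I=[-1,1]$ and let $G$ be the event that, for all $x,y\in I$,
$$|Z(x)|\le L,\qquad |Z(x)-Z(y)|\le L\,(|x-y|\vee N^{-20})^{1/2}.$$
The Borell-TIS inequality \cite[Theorem 2.1.1]{AT07} states that the supremum of a bounded centred Gaussian process with variances at most $s^2$ exceeds its mean by $z$ with probability at most $e^{-z^2/(2s^2)}$. On an interval of length $a$, the oscillation of $U$ has mean $O(\sqrt a)$ and the increments have variance at most $2a$. Apply the inequality to $\pm U$ on $I$, and to the increments on $O(N^{20})$ overlapping intervals of dyadic lengths down to $N^{-20}$. Since $Z-U$ is bounded by $\mu=o(L)$ and is $\mu$-Lipschitz, we obtain
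\begin{equation}\label{G}
\Pi(G^c)+\Pi_\theta(G^c)\le e^{-cL^2}.
\end{equation}

Let $B\subset[0,\infty)$ be a union of at most $K$ compact intervals, possibly single points, with total length $|B|$. The \emph{$B$-reduction} of $y\ge0$ is $y$ itself if $y\in B$, and otherwise is the connected component of $[0,\infty)\setminus B$ containing $y$. Let
$$w_B=\sup\{w(u):u\ge0,\ {\rm dist}(u,B)\le1\}.$$
Lemma \ref{lem1} bounds the information in the reduced data, and Lemma \ref{lem2} converts such bounds into (\ref{lim}). We prove both after Theorem \ref{thm1}.

\begin{lem}\label{lem1}
Let $N^{-2}\le\delta\le L^{-5}$ and let $\theta,\theta'\in[-0.6,0.6]$ satisfy $|\theta-\theta'|\le\delta$. Let ${\rm TV}$ be the total variation distance between the laws, under $\theta$ and $\theta'$, of the data specified below.

\smallskip
{\rm (a)} For the array of all $Z^n_t$, ${\rm TV}^2\preceq N^\kappa\delta+N^{-1}$.

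\smallskip
{\rm (b)} For the $B$-reductions of all $|Z^n_t|$,
$${\rm TV}^2\preceq N^\kappa\delta^2+w_B(|B|\delta+K\delta^{3/2})+N^{-1}.$$

{\rm (c)} If only times with $|x_t-\theta|\le L^{-4}$ are kept in {\rm (b)}, the term $N^\kappa\delta^2$ may be omitted.
\end{lem}

\begin{lem}\label{lem2}
Let $0\le\gamma<1$, $0<\eta<1$, $T\ge N^{\gamma+\eta}$ and $\delta=N^{-\gamma-\eta/2}$. Then {\rm(\ref{lim})} holds under either of the following conditions.

\smallskip
{\rm (a)} The estimator is a function of data for which ${\rm TV}\to0$, uniformly over $\tau,\tau'\in\cT$ with $|x_\tau-x_{\tau'}|\le\delta$.

\smallskip
{\rm (b)} The estimator has criterion $H_t$. There is a set $B$, not depending on $\tau$, with $w_B(|B|\delta+K\delta^{3/2})\le N^{-c}$. There are functions $H^B_t$ of the $B$-reductions of $|Z^1_t|,\ldots,|Z^N_t|$ such that, w.h.p., $H^B_t\le H_t$ on $\cT$ with equality at $\wht\tau$.
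\end{lem}

\medskip
{\sc Proof of Theorem} \ref{thm1}. Lemma \ref{lem1}(a) and Lemma \ref{lem2}(a) show that every function of the p-values is limited to $\kappa$. It remains to consider $\gamma=\frac23(\kappa+k)<\kappa$. Let $B=\{u_1,\ldots,u_K\}$ with $p(u_i)=\alpha_i$. The $B$-reductions determine the threshold indicators, $|B|=0$ and $w_B\lesssim N^\kappa$. For $\delta=N^{-\gamma-\eta/2}$, Lemma \ref{lem1}(b) gives
$${\rm TV}^2\preceq N^{\kappa+k}\delta^{3/2}+N^{-1}\lesssim N^{-3\eta/4},$$
and Lemma \ref{lem2}(a) applies. \qed

\medskip
{\sc Proof of Lemma} \ref{lem1}. We reveal each path from the outside in, and stop once the remaining part is almost certain to avoid $B$.

There is a third location at distance between $\delta$ and $2\delta$ from both $\theta$ and $\theta'$. By the triangle inequality it suffices to compare two locations at such a distance. Shifting the origin and changing $\delta$ by a factor of at most 2, we may assume that they are $\pm\delta$.

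Let $a_j=2^j\delta$ for $0\le j\le J$, where $L^{-3}/2<a_J\le L^{-3}$. Let $\cF_j$ be generated by $(Z(x):|x|\ge a_j)$ for $j\ge1$, and let $\cF_0$ be generated by the whole path. Under $\Pi$, by the Markov property, $Z(\pm\delta)$ given $\cF_j$ is normal with mean
$$m_\pm=\frac{\sinh(a_j\pm\delta)Z(a_j)+\sinh(a_j\mp\delta)Z(-a_j)}{\sinh(2a_j)}.$$
Its variance $v_j\le2a_j$ is the same for both signs. By (\ref{LR}), the densities of $\Pi_{\pm\delta}$ on $\cF_j$ are
$$f_{\pm,j}=1-\epsilon+R(m_\pm)e^{\mu^2v_j/2}.$$
The two weights in $m_\pm$ are nonnegative with sum $\cosh\delta/\cosh a_j\in[1-a_j^2,1]$. On $G$ we therefore have $|m_\pm-Z(0)|\le2L\sqrt{a_j}\lesssim1/\mu$, and
$$|m_+-m_-|=\frac{\sinh\delta}{\sinh a_j}|Z(a_j)-Z(-a_j)|\lesssim\frac{L\delta}{\sqrt{a_j}}.$$
Write $R_0=R(Z(0))$. On $G$ it follows that $f_{\pm,j}\asymp1+R_0$ and $|f_{+,j}-f_{-,j}|\lesssim\mu|m_+-m_-|R_0$. Hence
\begin{equation}\label{hel}
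\big(\sqrt{f_{+,j}}-\sqrt{f_{-,j}}\big)^2\preceq\frac{\delta^2}{a_j}\min(R_0,R_0^2)\quad\mbox{on }G.
\end{equation}
Since $E_\Pi f_{\pm,j}^2\le1+e^{\mu^2}$, the Cauchy-Schwarz inequality and (\ref{G}) show that $G^c$ contributes at most $e^{-cL^2}$ to the expectation of the left side. Since $R$ is increasing, for Borel sets $A\subset[0,\infty)$,
\begin{equation}\label{intw}
NE_\Pi\big[\min(R_0,R_0^2){\bf 1}_{\{|Z(0)|\in A\}}\big]\le2\int_Aw(u)\,du.
\end{equation}
For $N$ independent copies, ${\rm TV}^2$ is at most $N$ times the squared Hellinger distance for one copy. Taking $j=0$ and $A=[0,L]$ proves (a).

Call $j\ge1$ \emph{safe} if $|Z(a_j)|$ and $|Z(-a_j)|$ lie in the same component of $[0,\infty)\setminus B$, both at distance more than $2L\sqrt{a_j}$ from $B$. Let $j^*$ be the largest safe index, with $j^*=0$ if there is none. Then $\{j^*=j\}\in\cF_j$. Let $\cF_*$ consist of the events whose intersection with $\{j^*=j\}$ lies in $\cF_j$ for every $j$. The densities of $\Pi_{\pm\delta}$ on $\cF_*$ are $f_{\pm,j^*}$.

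On $G$, if $j$ is safe then $|Z|$ stays in one component throughout $[-a_j,a_j]$. The reduced path therefore agrees on $G$ with an $\cF_*$-measurable path. By (\ref{G}), it suffices to bound the Hellinger distance on $\cF_*$.

If $j^*=j<J$, then $j+1$ is not safe. On $G$ this implies
$${\rm dist}(|Z(0)|,B)\le3L\sqrt{a_{j+1}}\le5L\sqrt{a_j}\le1.$$
So $|Z(0)|$ lies in a set of length at most $|B|+10KL\sqrt{a_j}$, on which $w\le w_B$. By (\ref{hel}) and (\ref{intw}),
$$NE_\Pi\big(\sqrt{f_{+,j^*}}-\sqrt{f_{-,j^*}}\big)^2\preceq\frac{\delta^2}{a_J}N^\kappa+\sum_{j<J}\frac{\delta^2}{a_j}w_B\big(|B|+K\sqrt{a_j}\big)+N^{-1}.$$
Summing the geometric series proves (b).

In (c) all retained times lie in $[-a_J,a_J]$. On $\{j^*=J\}$ we may then discard everything except the component containing $|Z(\pm a_J)|$. The reflection $x\mapsto-x$ exchanges $\Pi_\delta$ and $\Pi_{-\delta}$, and preserves the event that $J$ is safe with a given component. Each such event thus has the same probability under both laws, and contributes nothing to the Hellinger distance. This removes the first term. \qed

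\medskip
{\sc Proof of Lemma} \ref{lem2}. Let $r=TN^{-\gamma-\eta}\ge1$. Since $T\delta\to\infty$, we can split $\cT$ into blocks of consecutive integers with sizes between $T\delta/8$ and $T\delta/3$. By (\ref{xt}), $|x_\tau-x_{\tau'}|\le\delta$ within a block. Fix a block $\cal B$ and a point $\tau'\in\cal B$. Under (a), comparing each $P_\tau$ with $P_{\tau'}$ gives
\begin{equation}\label{block}
\frac1{\#{\cal B}}\sum_{\tau\in\cal B}P_\tau(|\wht\tau-\tau|\le r)\le\frac{2r+1}{\#{\cal B}}+o(1)\to0.
\end{equation}
This is uniform over blocks, so (\ref{lim}) follows.

Under (b), let $\widetilde\tau$ be the smallest maximizer of $H^B_t$ over the $t\in\cT$ within distance $r$ of $\cal B$. By Lemma \ref{lem1}(c), (\ref{block}) holds for $\widetilde\tau$. If $\tau\in\cal B$, $|\wht\tau-\tau|\le r$ and the event in (b) occurs, then $\widetilde\tau=\wht\tau$. Hence the left side of (\ref{block}) tends to 0 for $\wht\tau$ as well. \qed

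\section{Proof of Theorem \ref{thm2}}

From now on probabilities are under the true location $\theta$, and $d=|x-\theta|\le2$ for $x\in I$. Let $\wht x=x_{\wht\tau}$ and $\wht d=|\wht x-\theta|$. By (\ref{xt}), $\wht\tau$ attains $\gamma$ if $\wht d\preceq N^{-\gamma}$ w.h.p. By (\ref{G}), w.h.p.\ all $N$ paths satisfy $G$.

Let $S(x,u)=\#\{n:|Z^n(x)|\ge u\}$ and $\bar S=S-ES$. The mean excess count is
$$D(x,u)=ES(x,u)-Np(u)=N\epsilon\,[\bar\Phi(u-m)+\bar\Phi(u+m)-2\bar\Phi(u)],$$
where $m=\mu e^{-d}$. Write $D(u)=D(\theta,u)$. The bracket vanishes at $m=0$ and increases in $m$. Its second derivative, $(u-m)\phi(u-m)+(u+m)\phi(u+m)$, is nonnegative for $m\le u$. Hence $0\le D(x,u)\le D(u)$ for all $u\ge0$, and
\begin{equation}\label{drift}
D(x,u)\le e^{-d}D(u)\le(1-d/5)D(u)\quad\mbox{for }u\ge\mu.
\end{equation}
By Mills' ratio, $p\approx\phi$ on $[0,L]$, and on $[\mu,L]$,
\begin{equation}\label{mills}
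D\approx N\phi R,\qquad Np+D\approx\psi,\qquad D^2/\psi\approx w\preceq D.
\end{equation}

A \emph{score} is a non-random, nondecreasing, right-continuous function $g$ on $[0,\infty)$ with $0\le g\preceq1$. Put $g(u)=g(0)$ for $u<0$. Let $A_g(x)=\sum_ng(|Z^n(x)|)$, $\bar A_g=A_g-EA_g$ and
$$\Sigma_g(x)=NE[g(|Z(x)|)-g(|Z(\theta)|)]^2.$$
Let $s=L(d\vee N^{-20})^{1/2}$. By (\ref{G}), and because $|Z(x)|$ is stochastically smaller than $|Z(\theta)|$,
\begin{align}
\Sigma_g(x)&\le2\int_0^L[g(u+s)-g(u-s)]^2\psi(u)\,du+N^{-10},\label{var1}\\
\Sigma_g(x)&\le4NEg^2(|Z(\theta)|).\label{var2}
\end{align}
We use (\ref{var1}) when $s\le1$. We use (\ref{var2}) when $s>1$, in which case $d\approx1$.

\begin{lem}\label{lem3}
Let $\cal G$ consist of the zero function, the indicators of $[u,\infty)$ for $0\le u\le L$, and one further score. W.h.p., for all $g,\widetilde g\in\cal G$ and $x\in I$,
$$|\bar A_g(x)-\bar A_{\widetilde g}(\theta)|\preceq1+\big\{N\var[g(|Z(x)|)-\widetilde g(|Z(\theta)|)]\big\}^{1/2}.$$
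\end{lem}

{\sc Proof}. When $x$ and the thresholds are multiples of $N^{-20}$, this follows from Bernstein's inequality and a union bound over polynomially many choices.

Rounding $x$ and $u$ to such multiples $x'$ and $u'$ changes ${\bf 1}_{\{|Z(x)|\ge u\}}$, on $G$, only if $|Z(x')|$ lies in an interval of length $N^{-9}$ centred at $u$. The density of $|Z(x')|$ is at most 1. So the probability that some such interval contains 11 of the values $|Z^n(x')|\le L$, for some grid point $x'$ or for $x'=\theta$, is $O(N^{20}\cdot LN^9\cdot N^{-88})$. Thus w.h.p.\ rounding changes every count by at most 10. Since $A_g(x)=Ng(0)+\int S(x,u)\,dg(u)$, it changes $A_g$ by $\preceq1$. Rounding also changes each summand by $\preceq N^{-9}$ in mean absolute value, so the means and $N$ times the variances change by $o(1)$. \qed

\medskip
{\sc Proof of Theorem} \ref{thm2}. In both parts $\wht\tau$ w.h.p.\ maximizes $A_g(x_t)$ for a score $g$, so that $A_g(\wht x)\ge A_g(\theta)$. We have $EA_g(\theta)-EA_g(x)=\int[D(u)-D(x,u)]\,dg(u)$. By (\ref{drift}) and Lemma \ref{lem3}, w.h.p.
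\begin{equation}\label{basic}
\wht d\int_{[u_*,u_*+1]}D\,dg\preceq1+\Sigma_g(\wht x)^{1/2}.
\end{equation}

(a) Take $g=K^{-1}\sum_i{\bf 1}_{[u_*+i/K,\infty)}$. For $s\le1$, the function $g(u+s)-g(u-s)$ is at most $2s+1/K$, has integral $2s$, and vanishes outside $[u_*-1,u_*+2]$. By (\ref{mills})--(\ref{var2}),
$$\Sigma_g(x)\preceq1+\psi(u_*)(d+\sqrt d/K).$$
The integral in (\ref{basic}) is $\approx D(u_*)$. Dividing by it and using (\ref{wmax}) and (\ref{mills}) gives
$$\wht d\preceq N^{-\kappa}+N^{-\kappa/2}\big(\wht d^{1/2}+K^{-1/2}\wht d^{1/4}\big).$$
Hence $\wht d\preceq N^{-\kappa}+(KN^\kappa)^{-2/3}$.

(b) Take $g(u)=\ell_N(p(\min(u,L)))-\ell_N(1)$. Let $y_1=\frac{\lambda_1L}{Np(2-\log p)^2}$ and $y_2=\frac{\lambda_2}{\sqrt{NLp}}$. For large $N$ we have $y_1\le y_2^2$, and $y_2>1$ implies $p\le e^{-2}$. Therefore
$$-p\,\ell_N'(p)=\frac{y_1\frac{-\log p}{2-\log p}+\frac12y_2}{1-o(1)+y_1+y_2}\asymp\min(1,y_2).$$
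Let $v(u)=\min\{1,[N^\kappa/(N\phi(u))]^{1/2}\}$. Let $\chi_-$ and $\chi_+$ be the smaller and the larger of 1 and $N^{(\zeta-\kappa)/2}$. Since $p\approx\phi$, we obtain $\chi_-v\preceq g'\preceq\chi_+v$ on $(0,L)$. In particular $g$ is a score.

The function $v$ is nondecreasing and $v(u+1)\preceq v(u)$. Moreover $v^2\psi\lesssim N^\kappa$, because $\psi\le2N\phi$ where $R\le1$ and $\psi\le2w$ where $R>1$. Using also $g\preceq\chi_+v$, we get from (\ref{var1}) and (\ref{var2}) that $\Sigma_g(x)\preceq1+\chi_+^2N^\kappa d$.

By (\ref{wmax}), $v(u_*)\asymp R(u_*)$, and so $v(u_*)D(u_*)\approx N^\kappa$. Now (\ref{basic}) gives
$$\chi_-N^\kappa\wht d\preceq1+\chi_+(N^\kappa\wht d)^{1/2}.$$
Hence $\wht d\preceq(\chi_+/\chi_-)^2N^{-\kappa}=N^{-\kappa+|\zeta-\kappa|}$. \qed

\section{Proof of Theorem \ref{thm3}}

Let $\gamma=2\kappa/3$, $0<\eta<\gamma$ and $T\ge N^{\gamma+\eta}$. Since $R\le1$ on $[0,\mu]$ and $\psi$ decreases on $[\mu,\infty)$,
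\begin{equation}\label{psimon}
\psi(z)\le2\psi(u)\quad\mbox{for }z\ge u.
\end{equation}
By passing to subsequences we may assume that one of the following cases holds for all $N$.

\medskip
{\bf Case 1}: $\psi(u)\le N^\gamma$. Let $B=[u,L]$. We have $w\le\psi$, and $\psi\le1$ on $[4\sqrt L,\infty)$. Together with (\ref{psimon}) this gives $w_B\preceq N^\gamma$. W.h.p.\ the criterion equals its restriction to terms with $|Z^n_t|\in B$, which is a function of the $B$-reductions. For $\delta=N^{-\gamma-\eta/2}$ we have $w_B(|B|\delta+\delta^{3/2})\preceq N^{-\eta/2}$, and Lemma \ref{lem2}(b) applies.

\medskip
{\bf Case 2}: $\psi(u)>N^\gamma$, so that $u=O(\sqrt L)$. Let
$$g_0={\bf 1}_{[u,\infty)},\qquad g_1(z)=[q(\min(z,L))-q(u)]\,g_0(z).$$
Both are scores. Put $Y_i(x)=g_i(|Z(x)|)-g_i(|Z(\theta)|)$ and $Y=q(u)Y_0+Y_1$. W.h.p., $H_t-H_\tau$ is the sum of the $N$ independent copies of $Y(x_t)$. For $N^{-2}\le d\le L^{-2}$ we claim that
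\begin{equation}\label{Y}
NEY_0^2=NE|Y_0|\approx\psi(u)\sqrt d,\qquad NEY_1^2\preceq\psi(u)d,\qquad(NEY)^2\preceq N^\kappa\psi(u)d^2.
\end{equation}

The first two upper bounds follow from (\ref{var1}) and (\ref{psimon}). For the lower bound, note that by (\ref{LR}) the law of $Z(x)$ given $Z(\theta)=z$ is ${\rm N}(e^{-d}z,1-e^{-2d})$. If $z\in[u,u+\sqrt d]$, this law gives mass at least $c$ to $(-u,u)$.

For the last bound, differentiate the mean of $q(u)g_0+g_1$ at $|{\rm N}(m,1)|$ with respect to $m\in[0,\mu]$. The absolute value of the derivative is $\preceq\phi((u-\mu)_+)$. Hence $|NEY|\preceq d\,(N\phi R)(u\vee\mu)$. Now use $(N\phi R)^2\le w\psi$, (\ref{wmax}) and (\ref{psimon}). This proves (\ref{Y}). The upper bounds remain true for smaller $d$, with $d$ replaced by $N^{-2}$.

Fix an integer $M$. Since $T\ge N^{\gamma+\eta}$, there are $t_1,\ldots,t_M\in\cT$ with
$$d_j=|x_{t_j}-\theta|\asymp N^{-\gamma-j\eta/(M+1)}.$$
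Let $\sigma_j^2=N\var\,Y(x_{t_j})$. As $N^\kappa d_j^{3/2}\le N^{-c}$, (\ref{Y}) gives
$$\sigma_j^2\approx\psi(u)\sqrt{d_j}\succeq N^{(\gamma-\eta)/2},\qquad NEY(x_{t_j})=o(\sigma_j).$$
For $i<j$, the bound $|Y|\preceq1$ and the Cauchy-Schwarz inequality give
$$N|EY(x_{t_i})Y(x_{t_j})|\preceq NE|Y_0(x_{t_j})|+\sigma_i\{NEY_1^2(x_{t_j})\}^{1/2}\preceq\sigma_i\sigma_j\{(d_j/d_i)^{1/4}+d_j^{1/4}\}.$$
The correlations therefore tend to 0. By the Lindeberg central limit theorem, the variables $(H_{t_j}-H_\tau)/\sigma_j$ converge jointly to $M$ independent standard normals.

On the other hand, by (\ref{Y}) and Lemma \ref{lem3} applied to $g_0$ and $g_1$, w.h.p.
$$\max_{t:\,|t-\tau|\le TN^{-\gamma-\eta}}(H_t-H_\tau)\preceq1+\{\psi(u)N^{-(\gamma+\eta)/2}\}^{1/2}\le N^{-c}\min_j\sigma_j.$$
The event $|\wht\tau-\tau|\le TN^{-\gamma-\eta}$ requires this maximum to be at least $H_{t_j}-H_\tau$ for every $j$. Its probability is thus at most $2^{-M}+o(1)$, along any sequence of locations $\tau$. Letting $M\to\infty$ proves (\ref{lim}). \qed

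\section{Proof of Theorem \ref{thm4}}

We first confine the maximizing threshold to a narrow band. This gives the upper bound on the error, and Lemma \ref{lem2}(b) applied to the band gives the lower bound.

Let $W(x,u)=S(x,u)-Np(u)$, $\sigma^2=Np(1-p)$ and $h(y)=(1+y)\log(1+y)-y$, where $p=p(u)$. Define
$$F_{\rm HC}(W,u)=\frac{W_+}{\sigma},\qquad F_{\rm BJ}(W,u)=Np\,h\Big(\frac{W_+}{Np}\Big)+N(1-p)\,h\Big(\frac{-W_+}{N(1-p)}\Big).$$
Let $F$ stand for either. It is convex and nondecreasing in $W$, and vanishes at $W=0$. For a fixed count $S$ it is nondecreasing in $u$. The criterion is therefore $H_t=\max_{u>0}F(W(x_t,u),u)$. Let $\wht u$ be a maximizing threshold at $t=\wht\tau$.

\medskip
{\bf Step 1}: \emph{Rough bounds.} Kullback-Leibler divergence is at most chi-squared divergence, so $F_{\rm BJ}\le F_{\rm HC}^2$. For $W\ge0$ we also have $F_{\rm BJ}\le S\log\frac S{Np}\le W(1+\log\frac1p)$, and $h(y)\gtrsim\min(y,y^2)$ for $y\ge0$. Hence for $\mu\le u\le L$ and $W\ge0$,
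\begin{equation}\label{Fsize}
F_{\rm HC}^2\approx\frac{W^2}{N\phi},\qquad F_{\rm BJ}\approx\min\Big(W,\frac{W^2}{N\phi}\Big).
\end{equation}
Since $\var\,S\le\sigma^2+D$, Lemma \ref{lem3} shows that w.h.p., for all $x\in I$ and $0<u\le L$,
\begin{equation}\label{Sbar}
|\bar S(x,u)|\preceq1+\{\sigma^2+D(u)\}^{1/2},\qquad W(x,u)\preceq D(u)+\sigma+1.
\end{equation}
We deduce that, evaluated at $(W(x,u),u)$,
\begin{equation}\label{rough}
F_{\rm HC}^2\preceq V(u\vee\mu)+1+\frac1{N\phi(u)},\qquad F_{\rm BJ}\preceq w(u\vee\mu)+1.
\end{equation}
For $u\ge\mu$ this follows from (\ref{mills}), (\ref{Fsize}) and (\ref{Sbar}). For $u<\mu$, the inequality $D\le N\epsilon(1-p)$ gives $D^2/\sigma^2\le N\epsilon^2/p(\mu)\preceq V(\mu)=w(\mu)$. This settles the case $\sigma\ge1$. If $u<\mu$ and $\sigma<1$, then $p\ge\frac12$ because $Np(\mu)\to\infty$, and $F_{\rm HC}\le N(1-p)/\sigma=\sigma/p\le2$.

Conversely, if $\mu\le u\le L$ and $w(u)\ge N^c$, then (\ref{mills}) and (\ref{Sbar}) give $W(\theta,u)=(1+o(1))D(u)$. So w.h.p.
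\begin{equation}\label{low}
H_\tau^2\succeq V(u)\mbox{ for HC},\qquad H_\tau\succeq w(u)\mbox{ for BJ}.
\end{equation}

For BJ put $b=b_*$ and $\omega=\kappa$. Comparing (\ref{rough}) with (\ref{low}) at $u_*$ shows that $\wht u/\mu\to b$ in probability.

For HC let $\bar b=1+\sqrt{(1-\beta)/\nu}$ and $\bar u=\bar b\mu$. By (\ref{pow}), $(N\phi R)(\bar u)\asymp1$, so $V(\bar u)\asymp1/(N\phi(\bar u))$. Until Step 5 assume that $\nu<1-\beta$, that is $\bar b>2$. Put $b=2$ and
$$\omega=\min(1-2\beta+2\nu,\ 1-\beta-\nu).$$
This is positive because $1-2\beta+2\nu\ge\kappa$. By the Borell-TIS inequality and a union bound, w.h.p.\ every $|Z^n(x)|$, $x\in I$, is at most $(1+o(1))(\sqrt{2L}\vee\bar u)$. The same is then true of $\wht u$. Hence
$$1/(N\phi(\wht u))\preceq1+V(\bar u)\le N^{-c}V(2\mu).$$
Comparing (\ref{rough}) with (\ref{low}) at $2\mu$ again gives $\wht u/\mu\to b$.

In both cases $w(b\mu)\asymp N^\omega$, and we must show that the exponent is $2\omega/3$.

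\medskip
{\bf Step 2}: \emph{Curvature in the threshold.} Let $\cU=[(b-c_0)\mu,(b+c_0)\mu]$, where $c_0>0$ is so small that $b-c_0>1$ and $w\ge N^{\omega/2}$ on $\cU$. For $|\xi|\le\frac12$ and $u\in\cU$ let
$$\Theta(\xi,u)=\log F((1+\xi)D(u),u).$$
We claim that for large $N$:

(i) the first and second partial derivatives of $\Theta$ are $\preceq1$ in absolute value;

(ii) $\partial_\xi\Theta\ge\frac23$;

(iii) $\partial_u^2\Theta(0,u)\le-\frac25$.

\smallskip
Claim (ii) holds because convexity gives $W\partial_WF\ge F$.

Call a positive function $f$ of $(\xi,u)$ \emph{regular} if its first and second partial derivatives are $\preceq f$ in absolute value. Sums, products and fixed powers of regular functions are regular. If $f_1$ and $f_2$ are regular and $f_2\le N^{-c}f_1$, then $f_1\pm f_2$ is regular, and the second derivatives of $\log(f_1\pm f_2)-\log f_1$ are $o(1)$. If $f$ is regular then so is $h(f)$, and so is $h(-f)$ when $f\le\frac12$. This is because $|yh'(y)|+y^2h''(y)\lesssim h(y)$ for $y\ge-\frac12$. The functions $\bar\Phi(u)$ and $\bar\Phi(u\pm\mu)$ are regular, and $\bar\Phi(u)\le N^{-\nu}\bar\Phi(u-\mu)$. Hence $p$, $1-p$, $D$ and $e^\Theta$ are regular, which gives (i).

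Since $(\log\bar\Phi)''(z)\to-1$ as $z\to\infty$, we have uniformly on $\cU$
$$(\log D)''\to-1,\qquad(\log p)''\to-1,\qquad(\log(1-p))''\to0.$$
For HC this gives $\partial_u^2\Theta(0,u)\to-\frac12$. For BJ, the ratio of the second term of $F$ to the first is $\lesssim\max(p,D/N)\le N^{-c}$. With $z=\log\frac D{Np}$ and $\Lambda(z)=\log h(e^z)$, it follows that
$$\partial_u^2\Theta(0,u)=(\log p)''+\Lambda''(z)(z')^2+\Lambda'(z)z''+o(1).$$
Here $\Lambda'$ is bounded and $z''\to0$. Moreover $\Lambda$ is concave. Indeed
$$h'(e^z)=\int_{-\infty}^z\frac{e^y}{1+e^y}\,dy,\qquad h(e^z)=\int_{-\infty}^ze^yh'(e^y)\,dy,$$
and the integral of a log-concave function over $(-\infty,z]$ is log-concave in $z$. So $\partial_u^2\Theta(0,u)\le-1+o(1)$, and (iii) is proved.

Let $u_0$ maximize $\Theta(0,\cdot)$ on $\cU$. It does not depend on $\tau$. By (\ref{mills}) and (\ref{Fsize}), $e^{\Theta(0,\cdot)}$ is $\approx V^{1/2}$ for HC and $\approx w$ for BJ. Hence $u_0/\mu\to b$. In particular $u_0$ is an interior point, $w(u_0)\approx N^\omega$, and by (iii)
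\begin{equation}\label{curv}
\Theta(0,u)\le\Theta(0,u_0)-\tfrac15(u-u_0)^2\quad\mbox{on }\cU.
\end{equation}

\medskip
{\bf Step 3}: \emph{The upper bound.} All statements in this step hold w.h.p. By Step 1, $\wht u\in\cU$. Let
$$\wht\xi=\bar S(\wht x,\wht u)/D(\wht u),\qquad\xi_0=\bar S(\theta,u_0)/D(u_0),\qquad\wht\rho=\wht d^{1/2}+|\wht u-u_0|.$$
By (\ref{mills}) and (\ref{Sbar}), $|\wht\xi|\preceq N^{-\omega/4}$ and $|\xi_0|\preceq N^{-\omega/2}$. By (\ref{drift}) and the maximizing property of $(\wht x,\wht u)$,
$$\Theta(\wht\xi-\wht d/5,\wht u)\ge\Theta(\xi_0,u_0).$$
By (ii) the left side is at most $\Theta(\wht\xi,\wht u)-\frac2{15}\wht d$. By (i), the difference $\Theta(\wht\xi,\wht u)-\Theta(\xi_0,u_0)$ equals $\Theta(0,\wht u)-\Theta(0,u_0)$ up to an error $\preceq|\wht\xi-\xi_0|+|\xi_0||\wht u-u_0|$. With (\ref{curv}) this yields
\begin{equation}\label{key}
\wht\rho^{\,2}\preceq|\wht\xi-\xi_0|+|\xi_0|\,\wht\rho.
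\end{equation}
In particular $\wht\rho\le N^{-c}$.

Consider any $(x,u)$ with $\rho=\sqrt d+|u-u_0|\le N^{-c}$. On $G$, the indicators of $\{|Z(x)|\ge u\}$ and $\{|Z(\theta)|\ge u_0\}$ differ only if $|Z(\theta)|$ is within $L(\rho+N^{-10})$ of $u_0$. Lemma \ref{lem3} therefore gives
$$|\bar S(\wht x,\wht u)-\bar S(\theta,u_0)|\preceq1+\{\psi(u_0)\wht\rho\}^{1/2}.$$
Since $D$ is regular, $|D(u_0)/D(\wht u)-1|\preceq\wht\rho$. By (\ref{mills}) we obtain $|\wht\xi-\xi_0|\preceq N^{-\omega}+N^{-\omega/2}\wht\rho^{1/2}$. Substituting in (\ref{key}) gives
\begin{equation}\label{rate}
\wht\rho\preceq N^{-\omega/3}.
\end{equation}
Thus $\wht d\preceq N^{-2\omega/3}$, and the estimator attains $2\omega/3$.

\medskip
{\bf Step 4}: \emph{The lower bound.} Let $0<\eta<\omega$. Let $B$ be the interval with centre $u_0$ and half-length $N^{-\omega/3+\eta/4}$, and let
\begin{equation}\label{HB}
H^B_t=\sup_{u\in B}F(W(x_t,u),u)\le H_t.
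\end{equation}
This is a function of the $B$-reductions. By (\ref{rate}), w.h.p.\ $\wht u\in B$, so that equality holds at $\wht\tau$. We have $w_B\approx N^\omega$. For $\delta=N^{-2\omega/3-\eta/2}$,
$$w_B(|B|\delta+\delta^{3/2})\preceq N^{-\eta/4}+N^{-3\eta/4}.$$
By Lemma \ref{lem2}(b) the estimator is limited to $2\omega/3$. This proves (a), and (b) for $\nu<1-\beta$.

\medskip
{\bf Step 5}: \emph{HC with $\nu\ge1-\beta$.} Every estimator with values in $\cT$ attains 0, so only (\ref{lim}) needs proof. We must have $\nu>\beta/3$, since otherwise $\beta\ge3/4$ and $\kappa\le1-4\beta/3\le0$. The condition $\kappa>0$ then reads $\sqrt\nu+\sqrt{1-\beta}>1$. Hence $V(\bar u)\asymp1/(N\phi(\bar u))\ge N^c$.

Let $0<\eta<1$, $u_1=(\bar b-\iota)\mu$ and $u_2=(\bar b-2\iota)\mu$. Choose $0<\iota\le\eta/16$ so small that $\bar b-2\iota>1$ and $V(u_2)\ge N^c$. Since $\bar b\le2$, (\ref{pow}) shows that $V$ is increasing on $[0,\bar u]$, that $V(u_2)\le N^{-c}V(u_1)$ and that $w(u_1)\ge N^c$. By (\ref{low}), $H_\tau^2\succeq V(u_1)$.

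Since $(N\phi R)(u_2)\ge1$, we have $1/(N\phi(u_2))\le V(u_2)$. So (\ref{rough}) gives $F_{\rm HC}^2\preceq V(u_2)$ for all $x\in I$ and $u\le u_2$. Therefore w.h.p.\ $\wht u\in B=[u_2,L]$. By (\ref{pow}),
$$w_B\preceq N^{1-\beta-(\bar b-1-2\iota)^2\nu}\le N^{4\iota}\le N^{\eta/4}.$$
For $\delta=N^{-\eta/2}$ this gives $w_B(|B|\delta+\delta^{3/2})\preceq N^{-\eta/4}$. Lemma \ref{lem2}(b), with $H^B_t$ as in (\ref{HB}), shows that the estimator is limited to 0. \qed

\end{document}
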